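# Stagnation of preconditioned conjugate gradients with non-symmetric preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the standard preconditioned conjugate gradient method (PCG) in exact arithmetic. The matrix $A$ is symmetric and positive definite. The preconditioner $B$ is positive definite but need not be symmetric, as for multigrid without pre-smoothing. For linear $B$, we prove that PCG converges for every initial guess if and only if $B$ is symmetric. Otherwise it can stagnate, i.e., the error decreases to a positive limit. If $BA$ has a non-real eigenvalue or a non-trivial Jordan block, this happens for all initial errors outside a proper subspace. If $BA$ is diagonalizable over $\mathbb R$, it happens on a set of positive measure, provided that some two consecutive eigenvalues have eigenspaces that are not $A$-orthogonal. These cases cover almost every $B$. For preconditioners induced by a contractive, possibly non-linear solver, we determine the worst limit exactly. For a local multigrid method used in adaptive FEM, explicit examples show stagnation of the non-linear two-level cycle under nested iteration, and of the linear three-level cycle for almost every initial guess.

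## 1. Introduction

Conforming finite elements for the symmetric diffusion problem
$$-\operatorname{div}(K\nabla u^\star)=f\ \text{ in }\Omega\subset\mathbb R^d,\qquad u^\star=0\ \text{ on }\partial\Omega \tag{1}$$
lead to linear systems $Ax^\star=b$ with a symmetric and positive definite (SPD) matrix. These are commonly solved by PCG [HS52] with a multigrid preconditioner. The classical theory requires a linear and symmetric preconditioner. Yet a cycle that smooths in only one direction costs about half as much, and it may be improved by a line search on each level [IMPS24]. It is then neither symmetric nor linear.

Generalized or flexible variants of PCG change one coefficient and converge for such preconditioners [AV91, GY99, Not00, Bla02]. Hilbert, Miraçi, and Praetorius [HMP26] combine the variant from [Bla02] with the cycle from [IMPS24] to obtain adaptive FEM (AFEM) of optimal complexity. For the unmodified method, the evidence is experimental. It was seen to nearly stall with variable preconditioners in [KL07] and with one-sided multigrid in [BDK15]. The same behavior appears in [HMP26, Section 8.5], where convergence is stated to be theoretically open. The theorem of Faber and Manteuffel [FM84] does not decide this question, since it concerns optimality of short recurrences, and a method that is not optimal may still converge. Indeed, PCG strictly reduces the energy error in every step. For flexible GMRES, a sharp worst-case bound that stagnates was recently found in [GN26], with preconditioners that change from step to step.

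We show that the slowdown can be a true failure of convergence, and that it is typical. Let $B$ be a matrix with positive definite symmetric part.

- PCG converges for all initial guesses if and only if $B=B^T$ (Theorem 6).
- PCG can converge only if the initial error is a linear combination of real eigenvectors of $BA$. Thus a single non-real eigenvalue makes it fail for almost every initial guess (Theorem 8).
- If $BA$ is diagonalizable over $\mathbb R$ and two consecutive eigenvalues have eigenspaces that are not $A$-orthogonal, then PCG fails on a set of positive measure (Theorem 10). It follows that almost every $B$ has such a set (Corollary 11).

We also quantify the limit. If the preconditioner comes from a linear or non-linear solver with contraction factor $q$, then the largest possible limit of the relative energy error is exactly
$$\Big(\frac{\pi/t}{\sinh(\pi/t)}\Big)^{1/2},\qquad t=\frac{q}{\sqrt{1-q^2}}$$
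(Theorem 5). For example, there is a solver that halves the error in each step, while PCG built on it never gets below $21\%$ of the initial error.

The proofs use the rescaled search directions of [HS52], and the planar case is related to Powell's discussion of jamming in the Fletcher–Reeves method [Pow77]. Theorem 8 rests on a Christoffel–Darboux identity, and its argument resembles that of Shnol's theorem on generalized eigenfunctions. For real spectrum, we derive an exact law for the loss of conjugacy. We then regard late PCG steps as small time steps of a differential equation and prove that it has an attracting periodic orbit.

Some cases remain open. If $BA$ is diagonalizable over $\mathbb R$, we do not prove failure almost everywhere. For the non-symmetric matrices not covered by Theorems 8 and 10, we prove failure only on a cone in a plane. For the non-linear cycle, our stagnation results are restricted to two levels.

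**Outline.** Section 2 states PCG and the basic identities. Section 3 bounds the attainable accuracy. Section 4 shows that symmetry is necessary. Sections 5 and 6 treat the size of the set of failing initial errors. Section 7 applies the results to the multigrid preconditioners of [HMP26], and Section 8 gives two exactly computed examples.

## 2. Setting

### 2.1. Algorithm and assumption on the preconditioner

Let $N\ge2$ and let $A\in\mathbb R^{N\times N}$ be SPD. We write $(x,y):=x^TAy$ and $|x|:=(x,x)^{1/2}$. Orthogonality, adjoints, and operator norms refer to this scalar product. A preconditioner is a map $B\colon\mathbb R^N\to\mathbb R^N$.

**Algorithm 1 (PCG).** **Input:** $A$, $B$, $b$, and an initial guess $x_0$. Set $r_0:=b-Ax_0$ and $p_0:=B[r_0]$. With $\gamma_k:=r_k^TB[r_k]$, repeat for $k=0,1,\dots$ as long as $r_k\ne0$:

(i) $x_{k+1}:=x_k+\gamma_k\,p_k/|p_k|^2$;

(ii) $r_{k+1}:=b-Ax_{k+1}$;

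(iii) $p_{k+1}:=B[r_{k+1}]+(\gamma_{k+1}/\gamma_k)\,p_k$.

**Output:** Iterates $x_k$ with errors $e_k:=x^\star-x_k$.

If some $r_k$ vanishes, PCG *terminates*, and we set $x_j:=x^\star$ for $j>k$. Define $M[e]:=B[Ae]$, so that $\gamma_k=(M[e_k],e_k)$. Throughout, we assume that there is $t>0$ such that all $e\neq0$ satisfy
$$(M[e],e)>0\quad\text{and}\quad|v(e)|\le t,\qquad\text{where } v(e):=\frac{|e|\,M[e]}{(M[e],e)}-\frac{e}{|e|}. \tag{2}$$
The vector $v(e)$ is orthogonal to $e$, and $|v(e)|$ is the tangent of the angle between $e$ and $M[e]$. Hence (2) holds with $t=q/\sqrt{1-q^2}$ if $B$ is induced by a contractive solver, i.e., if
$$|e-M[e]|\le q\,|e|\quad\text{for all } e,\qquad 0<q<1. \tag{3}$$

For a matrix $B$, compactness shows that (2) holds for some $t$ if and only if $B+B^T$ is positive definite. In this case $M=BA$ has the adjoint $M^*=B^TA$. We put $M_s:=(M+M^*)/2$ and $M_a:=(M-M^*)/2$. Thus $B$ is symmetric if and only if $M_a=0$.

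The sequence $|e_k|$ is non-increasing by Lemma 2 below. We say that PCG *stagnates* if $\lim_k|e_k|>0$. For fixed $A$ and $B$, this depends only on $e_0=A^{-1}b-x_0$. Statements about almost every $e_0$ therefore apply to almost every $x_0$ for fixed $b$, and to almost every $b$ for fixed $x_0$.

### 2.2. Rescaled search directions

Put $P_{-1}:=0$ and $\sigma_{-1}:=0$. As long as $e_k\ne0$, define
$$P_k:=p_k/\gamma_k,\qquad \hat e_k:=e_k/|e_k|,\qquad w_k:=|e_k|P_k-\hat e_k,\qquad\sigma_k:=|w_k|.$$
Algorithm 1 becomes
$$P_k=P_{k-1}+\frac{M[e_k]}{\gamma_k},\qquad e_{k+1}=e_k-\frac{P_k}{|P_k|^2}. \tag{4}$$
These recurrences do not change if $M$ is multiplied by a positive number. They never leave an $M$-invariant subspace containing $e_0$, so all results apply to the restriction of $M$ to such a subspace.

**Lemma 2 (Error reduction).** *If $e_k\neq0$, then $(P_k,e_k)=1$, $(P_k,e_{k+1})=0$, and $w_k\perp e_k$. Moreover,*
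$$|e_k|^2|P_k|^2=1+\sigma_k^2,\qquad |e_{k+1}||P_k|=\sigma_k,\qquad \frac{|e_{k+1}|^2}{|e_k|^2}=\frac{\sigma_k^2}{1+\sigma_k^2}, \tag{5}$$
$$w_k=|e_k|P_{k-1}+v(e_k),\qquad|\sigma_k-\sigma_{k-1}|\le t. \tag{6}$$
*PCG stagnates if and only if it does not terminate and $\sum_k(1+\sigma_k^2)^{-1}<\infty$.*

**Proof.** Suppose $(P_{k-1},e_k)=0$, which holds for $k=0$. Then (4) gives $(P_k,e_k)=1$, so $P_k\neq0$ and the step is well defined. It also gives $(P_k,e_{k+1})=0$, which closes the induction. Consequently $w_k\perp e_k$ and $|e_{k+1}|^2=|e_k|^2-|P_k|^{-2}$, which yields (5). Multiplying the first recurrence in (4) by $|e_k|$ gives the formula for $w_k$. The bound in (6) follows from $|e_k||P_{k-1}|=\sigma_{k-1}$ and (2). The last claim is the usual criterion for positivity of an infinite product. ∎

If $B$ is continuous, stagnating iterates have no limit at all. Indeed, $e_k\to e\ne0$ would imply $P_k/k\to M[e]/(M[e],e)$, which contradicts $(P_k,e_k)=1$.

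### 2.3. Two balance laws

For SPD preconditioners, consecutive search directions are conjugate. We measure the loss of this property by
$$D_k:=\gamma_k\,(P_{k-1},P_k),\qquad D_0=0.$$

**Lemma 3 (Balance laws).** *Let $e_k\ne0$. Every alternating bilinear form $\omega$ satisfies*
$$\omega(e_{k+1},P_k)=\omega(e_k,P_k)=\sum_{j=0}^k\frac{\omega(e_j,M[e_j])}{\gamma_j}. \tag{7}$$
*If $B$ is linear and $Q_k:=(M\hat e_k,\hat e_k)$, then*
$$D_k=Q_k\,\big(|e_k|P_{k-1},w_k\big)\le\|M\|\,\sigma_{k-1}\sigma_k. \tag{8}$$
*If in addition $e_{k+1}\neq0$, then*
$$D_{k+1}=D_k+2\,(M_a\hat e_k,w_k). \tag{9}$$

**Proof.** The first equality in (7) holds because $e_{k+1}-e_k$ is parallel to $P_k$. The second follows from it and (4) by induction. For (8), use $|e_k|P_k=\hat e_k+w_k$, $P_{k-1}\perp e_k$, and (5).

For (9), insert $Me_j=\gamma_j(P_j-P_{j-1})$. Lemma 2 and (4) give
$$(Me_k,e_{k+1})=-\gamma_k(P_{k-1},e_{k+1})=\frac{D_k}{|P_k|^2},\qquad (Me_{k+1},e_k)=\gamma_{k+1}\big[(P_{k+1},e_k)-1\big]=\frac{D_{k+1}}{|P_k|^2}.$$
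Subtraction yields $D_{k+1}-D_k=2|P_k|^2(M_ae_{k+1},e_k)=2(M_ae_k,P_k)=2(M_a\hat e_k,w_k)$. ∎

**Lemma 4 (Criterion for stagnation).** *Let $B$ be linear and suppose that PCG does not terminate. Suppose that there are $k_0$ and $c>0$ with $D_{k_0}>0$ and $(M_a\hat e_k,w_k)\ge c\,\sigma_k$ for all $k\ge k_0$. Then $D_k\to\infty$, $\liminf_k\sigma_k/k>0$, and PCG stagnates.*

**Proof.** Let $k\ge k_0$. By (6), (8), and (9), we have $D_{k_0}\le D_k\le D_{k+1}\le\|M\|\sigma_k(\sigma_k+t)$. Thus $\sigma_k$ is bounded away from zero, and $D_{k+1}\le C^2\sigma_k^2$ for some constant $C$. Therefore
$$D_{k+1}^{1/2}-D_k^{1/2}\ge\frac{2c\,\sigma_k}{2D_{k+1}^{1/2}}\ge\frac cC .$$
So $D_{k+1}^{1/2}$, and with it $\sigma_k$, grows at least linearly. Lemma 2 gives stagnation. ∎

## 3. Attainable accuracy

### 3.1. Main result

We first determine how much PCG is guaranteed to achieve. Part (i) allows non-linear preconditioners. Part (iii) shows that stagnation is hard to observe when the asymmetry is small.

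**Theorem 5 (Sharp bound for the limit).**

*(i) Under assumption (2), all $k\ge1$ satisfy*
$$|e_k|\le\frac{kt}{\sqrt{1+k^2t^2}}\,|e_{k-1}|\qquad\text{and}\qquad|e_k|\le kt\,|x_k-x_{k-1}|. \tag{10}$$
*Moreover,*
$$\lim_{k\to\infty}|e_k|\le\Big(\frac{\pi/t}{\sinh(\pi/t)}\Big)^{1/2}|e_0|. \tag{11}$$

*(ii) Let $N$ be even, $0<q<1$, and $t=q/\sqrt{1-q^2}$. For every $A$, there is a matrix $B$ satisfying (3) for which (10) and (11) are equalities for every $e_0$.*

*(iii) If $B$ is linear and $\delta:=\|M_a\|/\lambda_{\min}(M_s)>0$, then*
$$\lim_{k\to\infty}|e_k|\le\exp\Big(-\frac{\operatorname{arccot}t}{4\delta}\Big)|e_0|.$$

### 3.2. Proof of Theorem 5

The upper bounds are trivial once the error vanishes.

**Step 1 (part (i)).** By (6), we have $\sigma_{k-1}\le kt$. Since $|x_k-x_{k-1}|=|P_{k-1}|^{-1}$, both bounds in (10) follow from (5). Euler's product $\prod_{j\ge1}(1+(jt)^{-2})=\sinh(\pi/t)/(\pi/t)$ gives (11).

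**Step 2 (part (ii)).** Choose $J$ with $J^*=-J$ and $J^2=-I$. Set $M:=(1-q^2)(I+tJ)$ and $B:=MA^{-1}$. Then $|e-Me|=q|e|$. Identity (7) for $\omega(x,y)=(Jx,y)$ gives
$$(k+1)t=(Je_k,P_k)=(J\hat e_k,w_k)\le\sigma_k.$$
Hence $\sigma_k=(k+1)t$ for all $k$, and Step 1 holds with equality.

**Step 3 (part (iii)).** By (6) and (8), we have $\sigma_k^2\le D_k/Q_k+t\sigma_k$. With (9), this gives $\sigma_k(\sigma_k-t)\le2\delta\sum_{j<k}\sigma_j$. Induction yields $\sigma_k\le t+2\delta k$. Therefore
$$2\log\frac{|e_0|}{\lim_k|e_k|}=\sum_{k\ge0}\log(1+\sigma_k^{-2})\ge\sum_{k\ge0}\frac1{1+\sigma_k^2}\ge\int_0^\infty\frac{ds}{1+(t+2\delta s)^2}=\frac{\operatorname{arccot}t}{2\delta}.\qquad∎$$

## 4. Necessity of symmetry

### 4.1. Main result

**Theorem 6 (Convergence characterizes symmetry).** *Let $B$ be a matrix with positive definite symmetric part. PCG converges for every initial error if and only if $B=B^T$.*

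The proof, given in Section 4.2, reduces the problem to two dimensions.

**Proposition 7 (Stagnation in a plane).** *Let $Z$ be a two-dimensional $M$-invariant subspace on which $M$ is linear and not self-adjoint. Write the skew-adjoint part of $M|_Z$ as $\kappa J$, where $\kappa>0$ and $J$ is a rotation of $Z$ by a right angle. Then*
$$\mathcal C:=\{e\in Z:(Je,Me)>0\}$$
*is a non-empty open cone in $Z$. For every $e_0\in\mathcal C$, PCG stagnates, $w_k=\sigma_kJ\hat e_k$ for all $k$, and $D_k\to\infty$.*

**Proof.** The quadratic form $e\mapsto(Je,Me)$ on $Z$ has trace $2\kappa>0$, so $\mathcal C\neq\emptyset$.

Let $s_k:=(Je_k,P_k)$. As $w_k\perp e_k$, we have $w_k=s_kJ\hat e_k$. Suppose that $s_0,\dots,s_k>0$, which holds for $k=0$. Then $e_{k+1}\ne0$ by (5). Since $P_k\perp e_{k+1}$, identity (7) gives $|e_{k+1}|P_k=s_kJ\hat e_{k+1}$. Now (8) and (9) yield
$$Q_{k+1}s_ks_{k+1}=D_{k+1}=2\kappa\,(s_0+\dots+s_k)>0.$$
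Hence $s_{k+1}>0$. By induction, $s_k=\sigma_k>0$ for all $k$. Lemma 4 applies on $Z$ with $k_0=1$ and $c=\kappa$. ∎

### 4.2. Proof of Theorem 6

If $B=B^T$, then $B$ is SPD and PCG terminates within $N$ steps [HS52].

Otherwise, $M$ is not self-adjoint, and at least one of the following cases occurs.

- $M$ has a non-real eigenvalue. Let $Z$ be spanned by the real and imaginary parts of a corresponding eigenvector.
- $M$ has a real Jordan chain of length two. Let $Z$ be its span.
- $M$ is diagonalizable over $\mathbb R$, and two eigenvectors for different eigenvalues are not orthogonal. Let $Z$ be their span.

In each case, $Z$ is an invariant plane and $M|_Z$ is not self-adjoint. Proposition 7 provides initial errors for which PCG stagnates. ∎

## 5. Non-real eigenvalues and Jordan blocks

### 5.1. Main result

For $N>2$, the cone in Proposition 7 is a null set. If $BA$ is not diagonalizable over $\mathbb R$, however, it is convergence that is confined to a null set.

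**Theorem 8 (Stagnation for almost every initial guess).** *Let $B$ be a matrix with positive definite symmetric part, and let $R\subseteq\mathbb R^N$ be the span of the real eigenvectors of $M=BA$.*

*(i) PCG stagnates for every $e_0\notin R$. In particular, it stagnates for almost every $e_0$ if $M$ is not diagonalizable over $\mathbb R$. It stagnates for every $e_0\ne0$ if and only if $M$ has no real eigenvalue.*

*(ii) Let $y\colon\mathbb R^N\to\mathbb C$ be linear with $\max_{|e|=1}|y(e)|=1$ and $y\circ M=\lambda y$, where $\lambda\notin\mathbb R$. For $e_0\ne0$, put $\nu:=|\operatorname{Im}\lambda|/\|M\|$ and $a:=|y(e_0)|/|e_0|$. Then*
$$\lim_{k\to\infty}|e_k|\ge(\nu a/2)^{5/\nu}\,|e_0|.$$

The bound in (ii) does not depend on $N$. It decays only like a power of the component $a$ of the initial error.

### 5.2. Proof of Theorem 8

In Steps 1 and 2, the constants hidden in $\lesssim$ are independent of $k$.

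**Step 1 (a monotone quantity).** Let $e_0\notin R$, and restrict $M$ to the Krylov space $\mathcal K:=\operatorname{span}\{M^je_0:j\ge0\}$. This restriction is not diagonalizable over $\mathbb R$. Hence there is a linear functional $y\neq0$ on $\mathcal K$ with $y\circ M=\lambda y$ for which one of the following holds.

- $\lambda\notin\mathbb R$. We set $\omega(e,P):=\operatorname{Im}\big(\overline{y(e)}\,y(P)\big)/\operatorname{Im}\lambda$.
- $\lambda$ and $y$ are real, and a real functional $y'$ satisfies $y'\circ M=\lambda y'+y$. We set $\omega(e,P):=y(e)y'(P)-y(P)y'(e)$.

In both cases, $\omega$ is alternating and
$$\omega(e,Me)=|y(e)|^2,\qquad|\omega(e,P)|\lesssim|y(e)||P|+|y(P)||e|. \tag{12}$$
Also $y(e_0)\ne0$, since otherwise $y$ would vanish on $\mathcal K$. Define
$$f_k:=\frac{|y(e_k)|^2}{\gamma_k},\qquad g_k:=\frac{|y(P_k)|^2}{|P_k|^2},\qquad h_k:=f_k+g_k,$$
and let $F_k,G_k,H_k$ be the respective sums over the indices $0,\dots,k$. By (7) and (12),
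$$\omega(e_k,P_k)=F_k\ge f_0>0. \tag{13}$$
Thus $P_k$ is never parallel to $e_k$, and PCG does not terminate.

**Step 2 (part (i)).** Applying $y$ to (4) gives
$$y(P_k)\overline{y(e_k)}-y(P_{k-1})\overline{y(e_k)}=\lambda f_k,\qquad y(P_k)\overline{y(e_k)}-y(P_k)\overline{y(e_{k+1})}=g_k.$$
With $G_{-1}:=0$, summation yields
$$y(P_k)\overline{y(e_k)}=\lambda F_k-G_{k-1}. \tag{14}$$

Put $\tau_k:=|e_k||P_k|=(1+\sigma_k^2)^{1/2}$. Since $|e_k|^2\lesssim\gamma_k\lesssim|e_k|^2$, we have $h_k\lesssim1$ and
$$|y(e_k)|\lesssim h_k^{1/2}|e_k|,\qquad|y(P_k)|\le h_k^{1/2}|P_k|.$$
Hence (12) and (13) imply $F_k\lesssim\tau_kh_k^{1/2}$. Then (14) implies $G_k\lesssim g_k+F_k+\tau_kh_k\lesssim\tau_kh_k^{1/2}$. Adding these bounds gives $H_k\lesssim\tau_kh_k^{1/2}$, and so
$$\sum_{k\ge0}\frac1{1+\sigma_k^2}\lesssim\sum_{k\ge0}\frac{h_k}{H_k^2}\le\frac1{H_0}+\sum_{k\ge1}\Big(\frac1{H_{k-1}}-\frac1{H_k}\Big)\le\frac2{H_0}.$$
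By Lemma 2, PCG stagnates. For the equivalence in (i), note that PCG terminates in one step if $e_0$ is a real eigenvector.

**Step 3 (part (ii)).** We may assume $a>0$. Identity (13) holds with the given $y$. Put $a_k:=|y(\hat e_k)|\le1$ and
$$\mu_k:=|\operatorname{Im}\lambda|\,f_k\ge\nu a_k^2,\qquad L_k:=\sum_{j\le k}\mu_j=\big|\operatorname{Im}\big(\overline{y(e_k)}\,y(P_k)\big)\big|.$$
Inserting $|e_k|P_k=\hat e_k+w_k$ and $P_k=|P_k|^2(e_k-e_{k+1})$, respectively, we obtain
$$L_k\le a_k\sigma_k,\qquad L_k\le\tau_k\sigma_k\,a_ka_{k+1}. \tag{15}$$

Let $\Delta_k:=\log(|e_k|/|e_{k+1}|)=\log(\tau_k/\sigma_k)$ and $\Lambda:=\log(1/(\nu a^2))\ge0$, so that $L_0\ge e^{-\Lambda}$. Let $m\le\infty$ be the first index with $L_m\ge1$. We bound $\Delta_k$ in three ranges, some of which may be empty.

Let $k\le m-2$. We have $\tau_k/\sigma_k\le1+(\tau_k\sigma_k)^{-1}$. The second bound in (15) and $\nu\le1$ give
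$$\Delta_k\le\log\Big(1+\frac{\mu_k+\mu_{k+1}}{2\nu L_k}\Big)\le\frac1\nu\Big(\frac{\mu_k}{2L_k}+\log\frac{L_{k+1}}{L_k}\Big).$$
Here $L_{k+1}<1$, $\mu_0/L_0=1$, and $\mu_k/L_k\le\log(L_k/L_{k-1})$ for $k\ge1$. So these $\Delta_k$ sum to at most $(1+3\Lambda)/(2\nu)$.

For $k=m-1$, the first bound in (15) gives $\sigma_k\ge e^{-\Lambda}$. Hence $\Delta_k\le\Lambda+\log\sqrt2$.

For $k\ge m$, the same bound gives $\Delta_k\le1/(2\sigma_k^2)\le\mu_k/(2\nu L_k^2)$. Telescoping as in Step 2, these terms sum to at most $1/\nu$.

Altogether, $\sum_k\Delta_k\le(2+\tfrac52\Lambda)/\nu\le(5/\nu)\log(2/(\nu a))$. ∎

**Remark 9 (Non-symmetric system matrices).** Steps 1 and 2 use only (4), the equivalence of $\gamma_k$ and $|e_k|^2$, and $|e_k||P_k|\gtrsim1$. These properties persist if $A$ merely has a positive definite symmetric part, with $|x|^2:=x^TAx$; the last one follows from $P_k^TAe_k=1$. For $e_0\notin R$, one obtains $\sum_k|e_{k+1}-e_k|^2/|e_k|^2<\infty$. Hence $|e_{k+1}|/|e_k|\to1$, which excludes linear convergence.

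## 6. Real spectrum

### 6.1. Main result

It remains to consider matrices $BA$ that are similar to symmetric ones. Two distinct real eigenvalues are called *consecutive* if no eigenvalue lies strictly between them.

**Theorem 10 (Stagnation on a set of positive measure).** *Let $B$ be a matrix with positive definite symmetric part such that $M=BA$ is diagonalizable over $\mathbb R$. Suppose that the eigenspaces of some two consecutive eigenvalues are not orthogonal. Then the set of initial errors for which PCG stagnates has positive Lebesgue measure. If all eigenvalues are simple, it has non-empty interior.*

**Corollary 11 (Almost every preconditioner).** *Fix $A$. For Lebesgue-almost every matrix $B$ with positive definite symmetric part, PCG stagnates on a set of initial errors of positive measure.*

Both are proved in Section 6.3. The task is to show that the planar orbits of Proposition 7 attract nearby orbits.

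### 6.2. Auxiliary result

The motion transversal to the plane is governed by a damped version of Ince's equation; see [MW66] for the undamped case.

**Lemma 12 (Transversal stability).** *Let $|\beta|<1$, $\kappa>0$, $\lambda>0$, and $(1-\lambda)^2+\kappa^2-\beta^2>0$. Then all solutions of*
$$(1+\beta\cos2s)\,x''+(\kappa+\beta\sin2s)\,x'+\lambda x=0 \tag{16}$$
*decay exponentially as $s\to\infty$, together with their derivatives.*

**Proof.** With $Q:=1+\beta\cos2s$, equation (16) reads $Qx''-\frac12Q'x'+\kappa x'+\lambda x=0$.

**Step 1 (no periodic solutions).** Let $x$ be a real $2\pi$-periodic solution. All integrals in this step are over $[0,2\pi]$. Integration by parts and $Q'''=-4Q'$ give
$$\int\big(Qx''-\tfrac12Q'x'\big)x'''=-\tfrac14\int Q'''(x')^2=\int Q'(x')^2,$$
$$\int\big(Qx''-\tfrac12Q'x'\big)x'=-\int Q'(x')^2.$$
Moreover, $\int x(x'''+x')=0$. Testing (16) with $x'''+x'$ therefore leaves
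$$\kappa\int\big[(x')^2-(x'')^2\big]=0.$$
By Parseval's identity, $x=c_0+c_1\cos s+c_2\sin s$. Inserting this into (16) yields
$$\lambda c_0=0,\qquad(\lambda-1-\beta)c_1+\kappa c_2=0,\qquad-\kappa c_1+(\lambda-1+\beta)c_2=0.$$
The last two equations have determinant $(1-\lambda)^2+\kappa^2-\beta^2>0$. Hence $x=0$.

**Step 2 (continuation).** The coefficients of (16) have period $\pi$. By Liouville's formula, the two Floquet multipliers have product $\exp(-\kappa\int_0^\pi Q^{-1})<1$. Non-real multipliers are complex conjugates, so a multiplier on the unit circle would have to be $\pm1$. This would give a non-trivial $2\pi$-periodic solution, contrary to Step 1.

The hypotheses persist if $\beta$ is replaced by $\vartheta\beta$ with $0\le\vartheta\le1$. The multipliers depend continuously on $\vartheta$ and never meet the unit circle. For $\vartheta=0$, equation (16) is a damped oscillator, and both lie inside the circle. The same therefore holds for $\vartheta=1$. ∎

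### 6.3. Proof of Theorem 10 and Corollary 11

In Steps 1–4, we assume that the eigenvalues $\lambda_1,\dots,\lambda_N$ are simple. They are positive by (2). Number the eigenvectors $u_m$ so that $\lambda_1,\lambda_2$ are consecutive and $(u_1,u_2)\ne0$. Let $y_1,\dots,y_N$ be the dual basis, so that $y_m\circ M=\lambda_my_m$. By Proposition 7, we may assume $N\ge3$.

On $Z:=\operatorname{span}\{u_1,u_2\}$, the map $M$ is not self-adjoint. After scaling $M$ and choosing an orthonormal basis of $Z$, we have
$$M|_Z=\begin{pmatrix}1+\beta&-\kappa\\ \kappa&1-\beta\end{pmatrix},\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad|\beta|<1,\quad\kappa>0.$$
Since $\lambda_1$ and $\lambda_2$ are consecutive,
$$(1-\lambda_m)^2+\kappa^2-\beta^2=(\lambda_1-\lambda_m)(\lambda_2-\lambda_m)>0\qquad\text{for } m\ge3. \tag{17}$$

**Step 1 (PCG as a one-step method).** Let $\mathcal S$ be the compact manifold of orthonormal pairs $z=(e,u)$. If $\sigma_k>0$, put $z_k:=(\hat e_k,w_k/\sigma_k)\in\mathcal S$. For $0\le h\le1/(2t)$, define $\Phi(z,h):=(e^+,\tilde u/|\tilde u|)\in\mathcal S$ by
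$$e^+:=\frac{e-hu}{\sqrt{1+h^2}},\qquad\tilde u:=\frac{u+he}{\sqrt{1+h^2}}+h\,v(e^+).$$
For $z=z_k$ and $h=1/\sigma_k$, formulas (4)–(6) give $\hat e_{k+1}=e^+$ and $w_{k+1}=\sigma_k\tilde u$. Thus
$$z_{k+1}=\Phi(z_k,1/\sigma_k)\qquad\text{if }\sigma_k\ge2t. \tag{18}$$
The map $\Phi$ is smooth because $|\tilde u|\ge1/2$. It satisfies $\Phi(z,0)=z$ and
$$\partial_h\Phi(z,0)=Y(z):=\Big(-u,\ \frac{Me-(Me,u)\,u}{(Me,e)}\Big).$$
Flows of this form are known as Gaussian thermostats [Woj00].

Let $c(s):=(\cos s,-\sin s)\in Z$. Then $s\mapsto(c(s),Jc(s))$ is a periodic orbit $\Gamma$ of the vector field $Y$. On $\Gamma$, we have
$$(Me,e)=1+\beta\cos2s,\qquad(Me,u)=\kappa+\beta\sin2s,\qquad(M_ae,u)=\kappa. \tag{19}$$

**Step 2 (a Lyapunov function).** Put $X(z):=(y_m(e),-y_m(u))_{m=3}^N$. Near $\Gamma$, this vector vanishes exactly on $\Gamma$. Along the flow of $Y$, it satisfies $X'=\mathcal A(z)X$, where $\mathcal A(z)$ is block diagonal with blocks
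$$\begin{pmatrix}0&1\\-\lambda_m/(Me,e)&-(Me,u)/(Me,e)\end{pmatrix}.$$
On $\Gamma$, each block is the first-order form of (16). By (17) and Lemma 12, the propagator $\Psi(s',s)$ of this periodic linear system decays exponentially in $s'-s$. Hence
$$\mathcal H(s):=\int_s^\infty\Psi(s',s)^T\Psi(s',s)\,ds'$$
is smooth, periodic, and positive definite. On $\Gamma$, it satisfies $\mathcal H'+\mathcal A^T\mathcal H+\mathcal H\mathcal A=-I$.

For $z=(e,u)$ near $\Gamma$, define $s(z)$ modulo $2\pi$ by requiring that the orthogonal projection of $e$ onto $Z$ is a positive multiple of $c(s(z))$. Set $V(z):=X(z)^T\mathcal H(s(z))X(z)$. The derivative of $V$ along $Y$ is
$$YV=X^T\big[(Ys)\,\mathcal H'+\mathcal A^T\mathcal H+\mathcal H\mathcal A\big]X.$$
The bracket is continuous in $z$ and equals $-I$ on $\Gamma$, where $Ys=1$. Therefore, there are $\varepsilon,c_0>0$ such that $V$ is smooth near $U:=\{z\in\mathcal S:\operatorname{dist}(z,\Gamma)\le\varepsilon\}$, positive on $U\setminus\Gamma$, and
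$$YV\le-c_0V\quad\text{and}\quad(M_ae,u)\ge\kappa/2\qquad\text{on } U. \tag{20}$$

**Step 3 (a trapping region).** We pass from the flow to the discrete map by a standard argument; cf. [KL86]. Choose $\eta>0$ so small that $U_\eta:=\{z\in U:V(z)\le\eta\}$ lies within distance $\varepsilon/2$ of $\Gamma$. For small $h$, we then have $\Phi(U_\eta,h)\subset U$. Taylor's formula and (20) give
$$V(\Phi(z,h))\le(1-c_0h)\eta+Ch^2\qquad\text{for } z\in U_\eta.$$
Thus there is $0<h_*\le1/(2t)$ with $\Phi(U_\eta,h)\subset U_\eta$ for all $0\le h\le h_*$.

Put $D_*:=\|M\|h_*^{-1}(h_*^{-1}+t)$. By (6) and (8), $D_k>D_*$ implies $\sigma_k>1/h_*$. Suppose that
$$e_k\ne0,\qquad D_k>D_*,\qquad z_k\in U_\eta. \tag{21}$$
Then $e_{k+1}\neq0$ by (5), and $z_{k+1}\in U_\eta$ by (18). Moreover, (9) and (20) give $D_{k+1}\ge D_k+\kappa\sigma_k$. So (21) holds for all later indices, and Lemma 4 shows that PCG stagnates.

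**Step 4 (entering the region).** Take $e_0$ in the cone $\mathcal C\subset Z$ of Proposition 7. Then $z_k\in\Gamma$ for all $k$, and $D_k>D_*$ for some $k$. Since $\sigma_0,\dots,\sigma_k>0$, the quantities $e_k,z_k,D_k$ depend continuously on the initial error in a neighborhood of $e_0$ in $\mathbb R^N$. As $U_\eta$ is a neighborhood of $\Gamma$ in $\mathcal S$, condition (21) holds on a non-empty open set of initial errors. This proves Theorem 10 for simple eigenvalues.

**Step 5 (multiple eigenvalues).** Let $V_1,\dots,V_n$ be the eigenspaces, where $V_1,V_2$ belong to consecutive eigenvalues and are not orthogonal. The tuples $(u_1,\dots,u_n)$ of unit vectors $u_i\in V_i$ with $(u_1,u_2)\ne0$ form a non-empty open subset of the product of the unit spheres. The span of each such tuple is invariant, and $M$ has simple eigenvalues on it. By Steps 1–4, PCG stagnates at $e_0=\sum_i\xi_iu_i$ for all $\xi$ in a non-empty open subset of $\mathbb R^n$.

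The function $e_0\mapsto\lim_k|e_k|$ is Borel measurable. Polar coordinates in each $V_i$ and Tonelli's theorem show that it is positive on a set of positive measure. ∎

**Proof of Corollary 11.** The matrices $M$ with a multiple eigenvalue form a null set. The matrices with a real eigenbasis containing two orthogonal vectors are parametrized smoothly by $N$ eigenvalues and $N$ unit vectors subject to one orthogonality constraint. The parameter manifold has dimension $N^2-1$, so they also form a null set. Every remaining $M$ with positive definite $M_s$ is covered by Theorem 8 or Theorem 10. Finally, $B\mapsto BA$ is a linear bijection. ∎

## 7. Multigrid without pre-smoothing

### 7.1. Preconditioners and main result

We adopt the setting of [HMP26] for problem (1): $d\le3$, $K$ is Lipschitz on each initial element, and $\mathcal T_0,\dots,\mathcal T_\ell$ arise by newest vertex bisection (NVB). Let $\mathcal X_0$ be the lowest-order finite element space on $\mathcal T_0$, and let $\mathcal X$ be the space of degree $p$ on $\mathcal T_\ell$. We identify functions with coefficient vectors, so that $(\cdot,\cdot)$ is the energy product.

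Let $\Pi_0$ be the orthogonal projection onto $\mathcal X_0$. For $1\le j<\ell$, let $S_j$ be the sum of the orthogonal projections onto the hat functions of $\mathcal T_j$ at the new vertices and their neighbors. Let $S_\ell$ be the sum of the orthogonal projections onto all vertex-patch subspaces of $\mathcal X$. One V-cycle maps the error $e$ to
$$E[e]:=(I-\theta_\ell S_\ell)\cdots(I-\theta_1S_1)(I-\Pi_0)\,e,\qquad\text{so that}\qquad M[e]=e-E[e].$$
The non-linear cycle MG of [IMPS24] chooses the step sizes $\theta_j$ by exact line search, with a safeguard for $j<\ell$. The linear cycle nsMG uses $\theta_j=1/(d+1)$. Both satisfy (3) with $q$ independent of the mesh size and of $p$ [HMP26, Section 4].

**Theorem 13 (PCG with one-sided multigrid).**

*(i) For every hierarchy, PCG with nsMG converges for all initial guesses if and only if the nsMG preconditioner is symmetric.*

*(ii) Let $\ell=1$, and suppose that the nsMG preconditioner is not symmetric. Then PCG with the non-linear cycle MG also stagnates for some initial guess.*

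*(iii) If in addition $\dim\mathcal X=\dim\mathcal X_0+1$, then both methods stagnate on an open set of initial errors that contains $\mathcal X_0^\perp\setminus\{0\}$. In particular, they stagnate when started from the Galerkin solution in $\mathcal X_0$, unless it equals the Galerkin solution in $\mathcal X$.*

### 7.2. Proof of Theorem 13

Part (i) is Theorem 6.

Let $\ell=1$ and $\Pi:=I-\Pi_0$. The linear operator $E=\Pi-\theta_1S_1\Pi$ is self-adjoint if and only if $\Pi_0S_1\Pi=0$. The space $\mathcal X_0^\perp$ has an orthonormal basis of eigenvectors of $\Pi S_1\Pi$. By hypothesis, one of them, say $w$, satisfies
$$S_1w=\mu w+x\qquad\text{with }\mu>0\text{ and }0\ne x\in\mathcal X_0.$$

Let $W:=\mathcal X_0\oplus\operatorname{span}\{w\}$. For $e\in W\setminus\mathcal X_0$, the line search returns $\theta_1=(S_1w,w)/|S_1w|^2$, independently of $e$. For $e\in\mathcal X_0$, the smoothing correction vanishes. Hence both cycles are linear on $W$. With the respective $\theta_1>0$,
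$$M[e]=e+(e,w)\,g\quad\text{for } e\in W,\qquad g:=(\theta_1\mu-1)w+\theta_1x\in W.$$
In particular, $\operatorname{span}\{e_0,g\}$ is invariant for every $e_0\in W$.

For $e_0=w$, this plane has the orthonormal basis $(w,x/|x|)$, in which
$$M=\begin{pmatrix}\theta_1\mu&0\\ \theta_1|x|&1\end{pmatrix}.$$
So $\kappa=\theta_1|x|/2>0$, $Jw=x/|x|$, and $(Jw,Mw)=\theta_1|x|>0$. Proposition 7 proves (ii).

The two strict inequalities persist for the planes $\operatorname{span}\{e_0,g\}$ when $e_0\in W$ is close to a non-zero multiple of $w$. In case (iii), we have $W=\mathcal X$. Moreover, the difference of the two Galerkin solutions lies in $\mathcal X_0^\perp$. ∎

**Remark 14 (Consequences for AFEM).** The usual stopping criterion in AFEM relies on an estimate $|e_k|\le C|x_k-x_{k-1}|$. Along a stagnating run, the increments tend to zero, so this fails for every fixed $C$. By (10), it holds with $C=kt$. Likewise, each of the first $m$ steps contracts by the factor $mt/\sqrt{1+m^2t^2}$, uniformly in the mesh size and in $p$. This is consistent with the optimal rates observed in [HMP26, Section 8.5], which that paper attributes to the small number of solver steps per level.

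## 8. Warning examples

### 8.1. Model problem and result

We take $d=2$, $K=I$, and $p=1$.

**Proposition 15 (Stagnation for the Poisson problem).**

*(i) On a square, there is a two-level NVB hierarchy with six unknowns such that PCG stagnates, with MG and with nsMG, for $f=1$ and the coarse Galerkin solution as initial guess.*

*(ii) For every $n\in\mathbb N$, the L-shaped domain has an NVB hierarchy $\mathcal T_0,\mathcal T_1,\mathcal T_2$ with $\#\mathcal T_0=48n^2$ such that PCG with nsMG stagnates for every initial error outside a proper subspace.*

Both examples start from the same mesh. Divide $(-2,2)^2$ into four equal squares and cut each along both diagonals. This gives a mesh $\mathcal T_0$ of 16 right triangles, with the hypotenuses as refinement edges. Let $\mathcal R(x,y):=(-y,x)$ and
$$z_0=(0,0),\qquad z_1=(1,1),\qquad z_2=(1,0),\qquad z_3=(\tfrac32,\tfrac12).$$
The interior vertices of $\mathcal T_0$ are $z_0$ and the four rotations of $z_1$. All stiffness entries below follow from the cotangent formula.

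### 8.2. Proof of Proposition 15(i)

Obtain $\mathcal T_1$ by bisecting the edge from $z_0$ to $(2,0)$ at $z_2$. Let $\varphi_z$ denote the hat functions of $\mathcal T_1$, and let $w$ span $\mathcal X_0^\perp$. The space $\mathcal X_0$ is spanned by $\varphi_{z_0}+\frac12\varphi_{z_2}$ and the hat functions at the rotations of $z_1$. Hence $(w,\varphi_{z_2})\neq0$ and
$$S_1w=(w,\varphi_{z_2})\Big(\frac{\varphi_{z_2}}{|\varphi_{z_2}|^2}-\frac{\varphi_{z_0}}{2|\varphi_{z_0}|^2}\Big).$$
The coarse hat function at $(-1,1)$ has energy product $0$ with $\varphi_{z_2}$ and $-1$ with $\varphi_{z_0}$. Thus $\Pi_0S_1w\ne0$, and nsMG is not symmetric.

For $f=1$, the coarse solution $u_0^\star$ equals $4/3$ at $z_0$ and $2/3$ at the other four interior vertices. Therefore
$$(u_0^\star,\varphi_{z_2})=4\cdot\tfrac23-\tfrac43-2\cdot\tfrac23=0,\qquad\text{while}\qquad\int_\Omega\varphi_{z_2}=\tfrac23.$$
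The two Galerkin solutions differ, and Theorem 13(iii) applies. ∎

### 8.3. Proof of Proposition 15(ii)

By Theorem 8, it suffices to find a non-real eigenvalue of $E$.

**Step 1 (a hierarchy with rotational symmetry).** Obtain $\mathcal T_1$ from $\mathcal T_0$ by inserting the four rotations of $z_2$. Obtain $\mathcal T_2$ by marking the triangle with vertices $z_2$, $(2,0)$, $z_1$ and its rotations. This inserts the rotations of $z_3$. The mesh closure adds only the rotations of the boundary point $(2,1)$.

All operators commute with the rotation $\mathcal R$. They therefore preserve the space $\mathcal Z$ of complex-valued finite element functions with $u\circ\mathcal R=iu$. Such functions vanish at $z_0$ and are determined by $(u(z_1),u(z_2),u(z_3))$.

On $\mathcal T_2$, the diagonal stiffness entries at these three vertices equal $4$. The entry of the edge $z_1z_2$ is $-\frac12$. The entries of the edges $z_1z_3$ and $z_2z_3$, and of the edge from $z_1$ to $\mathcal Rz_2$, are $-1$. Hence the stiffness matrix acts on $\mathcal Z$ as
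$$G=\begin{pmatrix}4&-\frac12-i&-1\\-\frac12+i&4&-1\\-1&-1&4\end{pmatrix},\qquad\text{and}\qquad S_2=\tfrac14G.$$

**Step 2 (a non-real trace).** Write $\mathsf H$ for the conjugate transpose. The coarse functions in $\mathcal Z$ are spanned by $\mathbf a=(1,0,\frac12)^T$. Put $\mathbf b=(0,1,0)^T$. Then $\mathbf a^{\mathsf H}G\mathbf a=\mathbf b^{\mathsf H}G\mathbf b=4$. The orthogonal projections onto these vectors are
$$\Pi_{\mathbf a}=\tfrac14\mathbf a\mathbf a^{\mathsf H}G,\qquad\Pi_{\mathbf b}=\tfrac14\mathbf b\mathbf b^{\mathsf H}G.$$

Consider the hat functions of $\mathcal T_1$. The one at $z_0$ is orthogonal to $\mathcal Z$. Those at the rotations of $z_1$ belong to $\mathcal X_0$. Those at the rotations of $z_2$ are mutually orthogonal and coincide with the corresponding hat functions of $\mathcal T_2$. So $S_1(I-\Pi_0)=\Pi_{\mathbf b}(I-\Pi_{\mathbf a})$ on $\mathcal Z$, and
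$$E|_{\mathcal Z}=\big(I-\tfrac13S_2\big)\big(I-\tfrac13\Pi_{\mathbf b}\big)\big(I-\Pi_{\mathbf a}\big).$$

A product of at most two self-adjoint operators has real trace. Only the triple product can thus contribute to the imaginary part. From $G\mathbf a=(\frac72,-1+i,1)^T$ and $G\mathbf b=(-\frac12-i,4,-1)^T$, we get
$$\operatorname{tr}(S_2\Pi_{\mathbf b}\Pi_{\mathbf a})=\frac{(\mathbf b^{\mathsf H}G\mathbf a)\,(G\mathbf a)^{\mathsf H}(G\mathbf b)}{64}=\frac{(-1+i)\big(-\frac{27}4-\frac{15}2i\big)}{64}=\frac{57+3i}{256}.$$
Therefore $\operatorname{Im}\operatorname{tr}(E|_{\mathcal Z})=-1/768\neq0$, and $E$ has a non-real eigenvalue on the square.

**Step 3 (the L-shaped domain).** Tile the domain by $3n^2$ squares. Place scaled copies of the above hierarchy on them, so that neighboring copies are mirror images. This gives a conforming NVB hierarchy with $\#\mathcal T_0=48n^2$. Let $\mathcal O$ extend a finite element function from one square to the whole domain by repeated odd reflection.

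On each level, a hat function at an interior vertex on a tile boundary is even with respect to the corresponding reflection. It is therefore orthogonal to the range of $\mathcal O$. Every other hat function is supported in one tile. It follows that $S_j\mathcal O=\mathcal OS_j$ for $j=1,2$. It also follows that $\mathcal O(u-\Pi_0u)$ is orthogonal to all coarse hat functions, so $\Pi_0\mathcal O=\mathcal O\Pi_0$. Hence $E\mathcal O=\mathcal OE$, and the non-real eigenvalue from Step 2 is also an eigenvalue on the L-shaped domain. ∎
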